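\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{Smoothed Posterior Means Nearly Match Adversarial Training in Randomly Sampled MRI}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized smoothing has been reported to protect magnetic resonance imaging (MRI) reconstruction about as well as adversarial training, although it never sees an attack. We prove a guarantee of this kind for Bayesian reconstruction. The images follow an arbitrary distribution with bounded k-space coefficients, and $v$ of the $m$ samples are placed independently at random. The attacker knows the image, the mask and the measurement noise. We smooth the posterior mean by adding Gaussian noise of level $\sigma$ and discarding at most $v$ samples. The benchmark is the best possible adversarially trained reconstructor that receives $m-v$ samples with the same added noise. For all attack radii $\epsilon$ at once, the expected worst-case squared error exceeds this benchmark by at most $8M^2\epsilon^2/(\sigma^2v)$. For a matched sampling density, $M^2$ is the total energy of the coefficient bounds and the noise. The coefficient of $\epsilon^2$ is therefore independent of image size when the fraction of random samples and the signal-to-noise ratio are fixed. A mismatched prior adds a term proportional to its relative entropy divided by $v$, and a weaker bound holds for inexact posterior samplers. We also bound the benchmark by the clean Bayes error, using a weighted smoothing that applies to arbitrary networks. Finally, for uniform sampling at high signal-to-noise ratio and acceleration, with $\sigma$ at least the measurement noise, we show that no equally accurate method improves the coefficient by more than a universal factor. The results are statistical and do not assert that posteriors can be computed efficiently.
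\end{abstract}

\section{Introduction}

Accelerated MRI recovers an image from part of its k-space, usually sampled at random with a variable density \cite{lustig}. Learned reconstructors such as the unrolled network MoDL \cite{modl} are accurate on this task, but small worst-case perturbations of the data can damage their output \cite{antun}. Some of this is unavoidable: a method that accurately recovers two different images with nearly equal measurements must be unstable \cite{kernel}.

There are two main defenses. Adversarial training (AT) minimizes the worst-case error directly \cite{madry}. It must generate attacks during training and is tied to one attack radius. Randomized smoothing (RS) only averages over Gaussian noise \cite{cohen,wolf}. Liang \emph{et al.}\ \cite{smug} placed RS inside each step of an unrolled network, called the result SMUG, and introduced a weighted variant. In their experiments smoothing was about as robust as AT and more accurate on clean data. They left the analysis of the accuracy--robustness trade-off open.

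Existing theory does not account for this observation. The sensitivity bound in \cite{smug} involves the norm of a whole image divided by the smoothing level, raised to the number of steps, and it does not address accuracy. Krainovic, Soltanolkotabi and Heckel \cite{jitter} proved that training with noise gives the optimal robust symmetric linear denoiser for a Gaussian subspace model. They found that it can be suboptimal for other forward operators. Jalal \emph{et al.}\ \cite{jalal} proved that posterior sampling with the correct prior is within a factor two of optimal for any operator, and that it tolerates a wrong prior under Gaussian measurements. They noted that the two statements cannot be combined for Fourier measurements in general. Adcock and Huang \cite{adcock} obtained Fourier guarantees in terms of covering numbers and coherence. These results on posterior sampling concern random noise, and do not cover perturbations chosen after the mask is seen.

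We compare smoothing directly with the optimum of AT, without any assumption of sparsity, low complexity or restricted isometry. The mechanism is an interaction between smoothing noise and random sampling. After smoothing, an attack of norm $\epsilon$ changes the joint law of image, mask and data by at most $\epsilon^2/(2\sigma^2)$ in relative entropy. Every randomly placed sample tests the reconstruction formed from the preceding samples. An attack that misleads the posterior mean must deceive many such tests, and it has one entropy budget for all of them.

Several ingredients are classical. Averaging Bayes predictors over the sample size, and bounding their risk by a relative entropy, goes back to Barron \cite{barron}; see also \cite{catoni}. Verd\'u \cite{verdu} related mismatched squared error to relative entropy in the Gaussian channel. Controlling adaptivity by information follows Russo and Zou \cite{russo}. Our weighted estimator uses the PAC-Bayesian method \cite{catoni}. Holding out k-space samples is familiar from self-supervised MRI \cite{ssdu}, and randomly deleting inputs from certified classification \cite{ablation}. To our knowledge, the comparison with the optimal robust risk for general priors is new.

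\subsection{Contributions}
All results assume bounded k-space coefficients and some randomly placed samples, and all errors are averaged over the mask.
\begin{itemize}
\item Theorem~\ref{thm:main} is the main result. One smoothed posterior mean attains the optimal robust risk at every radius, up to an additive term and the stated loss of samples and signal-to-noise ratio. The prior may be mismatched.
\item Theorem~\ref{thm:sampler} extends this to samplers that approximate the posterior in relative entropy, with a leading factor near four and an extra noise term.
\item Theorem~\ref{thm:weighted} shows that exact weighted smoothing makes any network robust. Corollary~\ref{cor} deduces an accuracy--robustness bound for every prior.
\item Theorem~\ref{thm:lower} shows that the coefficient of the attack radius in Theorem~\ref{thm:main} and Corollary~\ref{cor} has the optimal order, in an explicit range of parameters.
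\end{itemize}

\subsection{Paper Organization}
Section~\ref{sec:prelim} gives the model and the questions. Section~\ref{sec:method} states the results, Section~\ref{sec:examples} examines the assumptions, and Section~\ref{sec:disc} concludes. The proofs are in the Appendix.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

\subsection{Setup of MRI Reconstruction}
We represent an image by its full k-space $x=(x_1,\dots,x_d)$, where $x_j\in\R^q$ and $\|x\|^2=\sum_j|x_j|^2$. A location $j$ may be one complex coefficient ($q=2$), the readings of several coils, or a phase-encode line. For a unitary Fourier transform and normalized coil maps, $\|\cdot\|$ is the usual image norm. The image $X$ has an arbitrary law $\mu$ on
\[
\cK=\{x:\ |x_j|\le B_j\text{ for all }j\}.
\]
The mask $J=(j_1,\dots,j_m)$ is independent of $X$. The data are
\[
Y_i=X_{j_i}+\tau\xi_i,\qquad i=1,\dots,m,
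\]
where the $\xi_i\sim\cN(0,I_q)$ are independent of each other and of $(X,J)$.

Fix $1\le v<m$. \emph{Throughout, the last $v$ locations are drawn independently from a positive density $\pi$ on $\{1,\dots,d\}$, independently of the earlier locations.} The first $m-v$ locations are arbitrary and may form any standard mask. A repeated location is acquired again with fresh noise.

\subsection{Robust Risk and Adversarial Training}
A reconstructor is a Borel function $F$ of the mask and the data. We omit the mask from the notation. Its robust risk is
\begin{equation}\label{eq:risk}
\cR_\epsilon(F)=\E\sup_{\|\delta\|\le\epsilon}\|F(Y+\delta)-X\|^2 .
\end{equation}
The supremum is inside the expectation, so the perturbation may depend on $X$, $J$ and $Y$.

Let $\cR^\star_\epsilon(n,t)$ be the infimum of \eqref{eq:risk} over all reconstructors when only the first $n$ samples are given and the noise level is $t$. This is what AT would reach with unlimited capacity, exact optimization and knowledge of $\mu$ and $\epsilon$. In particular, $\cR_0^\star$ is the minimum mean squared error.

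\subsection{Randomized Smoothing (RS)}
RS replaces a map $f$ by $y\mapsto\E_\eta f(y+\eta)$, where $\eta\sim\cN(0,\sigma^2I)$ and $\sigma>0$. If $f$ takes values in $\cK$, the Lipschitz bound used in \cite{wolf,smug} is $\sqrt{2/\pi}\,(\sum_jB_j^2)^{1/2}/\sigma$, which grows like $\sqrt d$ for coefficients of a fixed size. Our bounds use
\begin{equation}\label{eq:const}
s^2=\tau^2+\sigma^2,\qquad \bar s^2=\tau^2+2\sigma^2,\qquad
M^2=\max_j\frac{B_j^2+qs^2}{\pi_j},\qquad \Lambda=\frac{M}{\sigma\sqrt v}.
\end{equation}
For the matched density $\pi_j\propto B_j^2+qs^2$ we have $M^2=\sum_j(B_j^2+qs^2)$, and hence
\[
\Lambda^2=\frac dv\cdot\frac1d\sum_j\frac{B_j^2+qs^2}{\sigma^2}.
\]
If $v/d$ and this average signal-to-noise ratio are fixed, $\Lambda$ does not depend on the image size. We study four questions.

\begin{tcolorbox}
\textbf{(Q1)}: \emph{Can smoothing compete with AT at all attack radii at once?}\\
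\textbf{(Q2)}: \emph{What remains true when the posterior is computed inexactly?}\\
\textbf{(Q3)}: \emph{How does the robust error compare with the best clean error?}\\
\textbf{(Q4)}: \emph{Can any method improve on $\Lambda$?}
\end{tcolorbox}

\section{Methodology}\label{sec:method}

\subsection{Answer to (Q1): Smoothing over noise and sampling rate}
Let $\nu$ be a prior on $\cK$, for example a learned one. Its posterior and posterior mean, given $n$ samples at noise level $s$, are
\[
\nu_n(dx\mid z)\propto\exp\Big(-\frac1{2s^2}\sum_{i\le n}|z_i-x_{j_i}|^2\Big)\nu(dx),
\qquad b_n(z)=\int x\,\nu_n(dx\mid z).
\]
The map $b_n$ minimizes the ordinary squared training loss on images from $\nu$ with Gaussian noise. We smooth it over both the noise and the number of samples:
\begin{equation}\label{eq:G}
G(y)=\frac1v\sum_{n=m-v}^{m-1}\E_\eta\,b_n(y+\eta).
\end{equation}
This definition involves neither an attack nor a radius. We measure prior mismatch by
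\[
\kappa=\KL\big(\text{law of }(J,Y)\text{ under }\mu\ \big\|\ \text{law of }(J,Y)\text{ under }\nu\big).
\]

\begin{theorem}\label{thm:main}
For all laws $\mu,\nu$ on $\cK$ and every $\epsilon\ge0$,
\begin{equation}\label{eq:main}
\cR_\epsilon(G)\ \le\ \cR_\epsilon^\star(m-v,s)+8\Lambda^2\epsilon^2+\frac{8M^2\kappa}{v}.
\end{equation}
\end{theorem}

The benchmark appears with constant one, and its optimizer may change with $\epsilon$ while $G$ stays fixed. The proof shows that, on average over $n$, the map $b_n$ is close to the posterior mean of a defender who knows the attack strategy. It also gives the same bound for a single evaluation of $b_n(y+\eta)$ with random $n$ and $\eta$, provided the attacker sees neither.

The proof applies unchanged if both risks use the per-sample constraint $\max_i|\delta_i|\le\epsilon_\infty$, with $\epsilon^2=m\epsilon_\infty^2$ in the additive term. Relative to $M^2$, that term is then $8(m/v)(\epsilon_\infty/\sigma)^2$. When $v$ is a fixed fraction of $m$, it stays small even if every sample is perturbed by a small fixed fraction of $\sigma$. The usual Lipschitz bound is informative only for $\epsilon_\infty\lesssim\sigma/\sqrt m$.

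The prior needs to be accurate only per sample, since $\kappa$ is divided by $v$. Suppose that $\nu\ge\alpha\mu'$ for a probability law $\mu'$, and let $(X,X')$ be a coupling of $\mu$ and $\mu'$ that is independent of $J$. For $\tau>0$, convexity of relative entropy gives
\[
\kappa\le\log\frac1\alpha+\frac1{2\tau^2}\,\E\sum_{i\le m}|X_{j_i}-X'_{j_i}|^2 .
\]
Thus $G$ competes with AT performed on any subpopulation of $\nu$ of mass $\alpha$, at an extra cost of $8M^2\log(1/\alpha)/v$. For posterior means and bounded k-space, this combines near-optimality with tolerance to distribution shift under Fourier sampling. It is consistent with the Fourier-sparse counterexample in \cite{jalal}, where $M$ is much larger than the image norm.

\subsection{Answer to (Q2): Inexact posterior sampling}
Generative reconstructors usually aim to sample the posterior, and they do so approximately. Let $\Pi(\cdot\mid z)$ be any sampler that uses all $m$ samples and satisfies
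\begin{equation}\label{eq:gap}
\KL\big(\Pi(\cdot\mid z)\,\|\,\nu_m(\cdot\mid z)\big)\le\zeta\qquad\text{for every mask and every }z.
\end{equation}

\begin{theorem}\label{thm:sampler}
Assume \eqref{eq:gap}. Let $\delta=\delta(X,J,Y)$ be measurable with $\|\delta\|\le\epsilon$. Draw $\eta$ independently, and then draw $\widehat X\sim\Pi(\cdot\mid Y+\delta+\eta)$. For every $\theta\in(0,1]$,
\[
\E\|\widehat X-X\|^2\le(4+\theta)\,\cR^\star_\epsilon(m-v,s)+\theta ds^2+\frac{256M^2}{\theta v}\Big(\frac{\epsilon^2}{\sigma^2}+\kappa+\zeta\Big).
\]
\end{theorem}

No outputs are averaged and no samples are discarded. The sampling error also enters only through $\zeta/v$, so $\Pi$ may be far from the posterior in total variation.

\subsection{Solution to (Q3): Weighted smoothing}
To bound $\cR_\epsilon^\star$ we construct a robust reconstructor from an accurate one. We use the self-normalized form of weighted smoothing from \cite{smug}, applied end to end, with an explicit weight in place of the learned encoder.

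Let $f$ be any Borel reconstructor for the first $m-v$ samples, such as an unrolled network of any depth. We assume that it takes values in $\cK$, which clipping ensures without increasing its error. Write $y'$ for the first $m-v$ entries of $y$. For $\theta\in(0,1]$, define
\begin{equation}\label{eq:W}
W(y)=\frac{\E_\eta[w(y'+\eta)f(y'+\eta)]}{\E_\eta[w(y'+\eta)]},\qquad
w(z)=\exp\Big(-\frac{\theta}{4(3+2\theta)M^2}\sum_{i>m-v}\frac{|f(z)_{j_i}-y_i|^2}{\pi_{j_i}}\Big).
\end{equation}
Each candidate is weighted by how well it predicts the held-out samples. Those samples may be attacked too.

\begin{theorem}\label{thm:weighted}
For every such $f$ and every fixed image $x\in\cK$,
\[
\E\sup_\delta\Big[\|W(Y+\delta)-x\|^2-\frac{36\Lambda^2}{\theta}\|\delta\|^2\Big]\le(1+\theta)\,\E\|f(Y'+\eta)-x\|^2 .
\]
\end{theorem}

No regularity of $f$ is assumed, and its depth enters only through its error under random noise. The expectations in \eqref{eq:W} are exact, and we prove no bound on the number of draws needed to approximate them. In the next result $W$ is used only in the proof.

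\begin{corollary}\label{cor}
Suppose that $2v<m$ and that the last $2v$ locations are independent draws from $\pi$, independent of the earlier ones. For every $\mu$ on $\cK$, the reconstructor \eqref{eq:G} with $\nu=\mu$ satisfies
\[
\sqrt{\cR_\epsilon(G)}\le\sqrt{\cR_0^\star(m-2v,\bar s)}+7\Lambda\epsilon\qquad\text{for all }\epsilon\ge0.
\]
\end{corollary}

This has the form of a compressed sensing guarantee, with the Bayes error in place of a sparse approximation error. Any accuracy attainable under random noise remains attainable with worst-case amplification $7\Lambda$, given $2v$ more random samples and a noise variance smaller by $2\sigma^2$.

\subsection{Answer to (Q4): A matching lower bound}

\begin{theorem}\label{thm:lower}
Let $q=2$, $\tau\le\sigma$ and $B_j=B$, and let all $m$ locations be independent and uniform. Assume
\[
v\ge2,\qquad m\ge10^5v,\qquad d\ge m^2/v,\qquad B^2\ge10^5\bar s^2\log m .
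\]
Put $\epsilon=100\,\bar s\sqrt v$. Then $dB^2/16\ge10^{-6}\Lambda^2\epsilon^2$, and there are laws $\mu_1,\mu_2$ on $\cK$ with the following properties.
\begin{enumerate}
\item[(a)] Under $\mu_1$, we have $\cR^\star_0(m-2v,\bar s)\le e^{-2v}dB^2$, but every reconstructor has $\cR_\epsilon(F)\ge dB^2/16$.
\item[(b)] Under $\mu_2$, we have $\cR^\star_\epsilon(m-v,s)\le e^{-2v}dB^2$, but every reconstructor with $\cR_0(F)\le\cR_0^\star(m-v,s)$ has $\cR_\epsilon(F)\ge dB^2/16$.
\end{enumerate}
\end{theorem}

Part (a) shows that $\Lambda$ has the right order in Corollary~\ref{cor}. Part (b) does the same for Theorem~\ref{thm:main}: any method with the clean accuracy guaranteed for $G$ exceeds the AT benchmark by a constant multiple of $\Lambda^2\epsilon^2$ at this radius. We have not optimized the numerical constants.

\section{Examples}\label{sec:examples}
We report no experiments. Two examples show that Theorem~\ref{thm:main} needs both random sampling and the added noise level. In both, $B_j=B$, $m\le d/2$ and $\nu=\mu$.

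\noindent\textbf{A fixed mask:} Fix $m$ distinct locations and let $B\ge10s$. Let $x'$ have modulus $10s$ at $j_1$, vanish at the other sampled locations, and have modulus $B$ elsewhere. Give $x'$ probability $0.01$ and the zero image probability $0.99$. The constant output $0$ has robust risk $0.01\|x'\|^2$. A perturbation of norm $10s$ turns the data of $0$ into those of $x'$. The posterior log-odds of $x'$ then have law $\cN(50-\log99,\,100)$, so $\cR_{10s}(G)\ge0.9\|x'\|^2$. The excess is of order $dB^2$ at a radius independent of $d$. This is the mechanism of \cite{kernel}, and it needs a prior aligned with the mask.

\noindent\textbf{No smoothing:} Take $q=1$, uniform sampling and $0<a<B$. With probability $0.99$ let $X=0$, and otherwise let $X$ be uniform on $\{a,B\}^d$. When $X=0$, add $a$ to every sample. As $\tau\to0$, the unsmoothed posterior mean at noise level $\tau$ tends to $(a+B)/2$ at every unsampled location. Its robust risk at radius $a\sqrt m$ thus eventually exceeds $0.1\,dB^2$, however small $a$ is. The constant output $0$ has risk at most $0.01\,dB^2$.

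\section{Discussion and Conclusion}\label{sec:disc}
With bounded k-space and random samples, a smoothed Bayesian reconstructor approaches the optimum of adversarial training at all radii simultaneously. The squared constant of the usual smoothing bound is in effect divided by the number of random samples, and Theorem~\ref{thm:lower} shows that this order cannot be improved in general.

The results have three limits. First, Theorems~\ref{thm:main} and~\ref{thm:sampler} require control of the posterior on perturbed inputs. A small training loss alone does not give this, and posterior sampling can be computationally hard \cite{gupta}. In particular, we do not certify a trained SMUG network as it stands. Second, the bounds are informative when the perturbation per sample is small compared with $\sigma$, and they become loose when the $B_j$ greatly exceed typical coefficients. Third, they are averages over masks and do not hold for every pair of mask and image. It remains open to identify trainable unrolled architectures that satisfy \eqref{eq:gap} with $\zeta\ll v$.

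\appendices
\section{Proofs}

\subsection{Preliminaries}
We use the chain rule, convexity and data processing for relative entropy. We also use the Donsker--Varadhan inequality: for a $Q$-integrable function $\Phi$,
\begin{equation}\label{eq:DV}
\E_Q\Phi\le\KL(Q\|P)+\log\E_Pe^{\Phi},
\end{equation}
with equality if $\Phi$ is bounded and $dQ\propto e^\Phi dP$. Suprema over $\delta$ of Borel functions are universally measurable, so all risks are defined.

Fix a measurable attack $\delta=\delta(X,J,Y)$ with $\|\delta\|\le\epsilon$, and put $Z=Y+\delta+\eta$. Let $Q$ be the law of $(X,J,Z)$. Let $P^\mu$ be this law when $\delta=0$, and let $P^\nu$ be this law when $\delta=0$ and $X\sim\nu$. Subscripts denote marginals.

\begin{lemma}\label{lem:kl}
We have $\KL(Q\|P^\mu)\le\epsilon^2/(2\sigma^2)$ and $\KL(Q_{J,Z}\|P^\nu_{J,Z})\le\kappa+\epsilon^2/(2\sigma^2)$.
\end{lemma}
\begin{proof}
Given $(X,J,Y)$, the attacked and clean laws of $Z$ are $\cN(Y+\delta,\sigma^2I)$ and $\cN(Y,\sigma^2I)$. Their relative entropy is at most $\epsilon^2/(2\sigma^2)$. Discarding $Y$ gives the first bound.

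For the second, apply the chain rule to $(J,Y,Z)$. The pair $(J,Y)$ contributes $\kappa$. Given $(J,Y)$, the attacked law of $Z$ is a mixture of the shifted Gaussians above. By convexity it contributes at most $\epsilon^2/(2\sigma^2)$. Now discard $Y$.
\end{proof}

\begin{lemma}\label{lem:mgf}
Let $j\sim\pi$, $\xi\sim\cN(0,I_q)$ and a random $V\in\cK$ be independent. Let $u$ be fixed, with $|u_l|\le2B_l$ for all $l$.
\begin{enumerate}
\item[(a)] If $T=\langle u_j,V_j+s\xi\rangle/\pi_j$ and $|h|\le1/(4M^2)$, then
$\log\E e^{hT}\le h\langle u,\E V\rangle+h^2M^2\|u\|^2$.
\item[(b)] If $S=(|u_j+s\xi|^2-qs^2)/\pi_j$ and $|h|\le1/(8M^2)$, then
$\log\E e^{hS}\le h\|u\|^2+8h^2M^2(\|u\|^2+ds^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $a_1,a_2\ge0$ and $|a|\le a_1+a_2\le1$, then
\begin{equation}\label{eq:elem}
e^a\le1+a+\tfrac34a^2\le1+a+a_1^2+3a_2^2 .
\end{equation}

(a) Put $\alpha=|h||u_j|B_j/\pi_j$ and $\beta=|h||u_j|s/\pi_j$. By \eqref{eq:const}, $\alpha\le1/2$ and $\beta\le1/4$. We have $\E_\xi e^{hT}=e^a$ with $a=h\langle u_j,V_j\rangle/\pi_j+\beta^2/2$, and $|a|\le\alpha+\beta/8$. By \eqref{eq:elem},
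\[
e^a\le1+h\langle u_j,V_j\rangle/\pi_j+\alpha^2+\beta^2 .
\]
The mean of the right side is at most $1+h\langle u,\E V\rangle+h^2M^2\|u\|^2$. Finish with $\log(1+x)\le x$.

(b) Put $t=h/\pi_j$, so that $|t|(B_j^2+qs^2)\le1/8$. Gaussian integration gives $\E_\xi e^{hS}=e^a$ with
\[
a=\frac{t|u_j|^2}{1-2ts^2}-\frac q2\log(1-2ts^2)-qts^2 .
\]
Since $|2ts^2|\le1/4$,
\[
0\le a-t|u_j|^2\le\tfrac83t^2s^2|u_j|^2+\tfrac43qt^2s^4 .
\]
Hence $|a|\le\frac43|t||u_j|^2+\frac16|t|s^2\le1$. By \eqref{eq:elem} and $|u_j|^2\le4B_j^2$,
\begin{align*}
e^a&\le1+t|u_j|^2+t^2|u_j|^2\big(\tfrac{64}9B_j^2+\tfrac83s^2\big)+t^2s^4\big(\tfrac43q+\tfrac1{12}\big)\\
&\le1+t|u_j|^2+8t^2(B_j^2+qs^2)(|u_j|^2+s^2).
\end{align*}
Average over $j$ and take logarithms as before.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
The map $G$ is continuous in $y$, so we may choose a measurable attack that attains the supremum in $\cR_\epsilon(G)$. Sums below run over $m-v\le n\le m-1$. Let $\cF_n$ be generated by $(j_i,Z_i)_{i\le n}$, and write $b_n=b_n(Z)$. Define
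\[
c_n=\E_Q[X\mid\cF_n],\qquad u_n=b_n-c_n,\qquad
T_n=\frac{\langle (u_n)_{j_{n+1}},Z_{n+1}\rangle}{\pi_{j_{n+1}}}.
\]
We fix a version of $c_n$ that is a Borel function of the first $n$ samples with values in the convex set $\cK$. These quantities are then defined under all three laws.

\emph{Step 1: $c_n$ meets the benchmark.} We have $Z=(Y+\eta)+\delta$, where $Y+\eta$ has noise level $s$. Restricting $\delta$ to the first $m-v$ samples does not increase its norm. Hence the mean squared error under $Q$ of any reconstructor based on these samples is at most its robust risk at noise level $s$. Such a reconstructor is $\cF_n$-measurable, and conditional expectation minimizes squared error. Therefore
\begin{equation}\label{eq:bench}
\E_Q\|c_n-X\|^2\le\cR^\star_\epsilon(m-v,s).
\end{equation}

\emph{Step 2: $b_n$ is close to $c_n$.} Under $Q$ the next location need not be independent of $\cF_n$, because the attack sees the whole mask. We therefore compute exponential moments under the two clean laws only. Put $h=1/(4M^2)$ and
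\begin{align*}
\Phi_1&=\sum_n\big[h\langle u_n,b_n\rangle-hT_n-h^2M^2\|u_n\|^2\big],\\
\Phi_2&=\sum_n\big[hT_n-h\langle u_n,X\rangle-h^2M^2\|u_n\|^2\big].
\end{align*}
Under $P^\nu$, given $\cF_n$, the image has mean $b_n$, and the image, the next location and the next noise vector are independent. Lemma~\ref{lem:mgf}(a) with $-h$, applied successively in $n$, gives $\E_{P^\nu}e^{\Phi_1}\le1$. Under $P^\mu$, condition on $X$ as well as $\cF_n$. The same lemma with $+h$ and deterministic $V=X$ gives $\E_{P^\mu}e^{\Phi_2}\le1$.

The function $\Phi_1$ depends only on $(J,Z)$. Thus \eqref{eq:DV} and Lemma~\ref{lem:kl} give
\[
\E_Q(\Phi_1+\Phi_2)\le\kappa+\epsilon^2/\sigma^2 .
\]
The terms $T_n$ cancel in this sum. Since $u_n$ is $\cF_n$-measurable, $\E_Q\langle u_n,b_n-X\rangle=\E_Q\|u_n\|^2$. Also $h-2h^2M^2=1/(8M^2)$. It follows that
\begin{equation}\label{eq:close}
\sum_n\E_Q\|b_n-c_n\|^2\le8M^2\big(\kappa+\epsilon^2/\sigma^2\big).
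\end{equation}

\emph{Step 3: conclusion.} By Jensen's inequality and the orthogonality of conditional expectation,
\[
\cR_\epsilon(G)\le\frac1v\sum_n\E_Q\|b_n-X\|^2=\frac1v\sum_n\big(\E_Q\|c_n-X\|^2+\E_Q\|b_n-c_n\|^2\big).
\]
Insert \eqref{eq:bench} and \eqref{eq:close}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sampler}}
\begin{proof}
For the given attack, let $c=c_{m-v}$ be as above. Put $A=\E\|X-c\|^2$ and $\widehat A=\E\|\widehat X-c\|^2$. Step 1 applies to any attack, so $A\le\cR_\epsilon^\star(m-v,s)$. Let $\widehat Q$ be the law of $(\widehat X,J,Z)$. The chain rule, Lemma~\ref{lem:kl} and \eqref{eq:gap} give
\[
\KL(\widehat Q\|P^\nu)\le\kappa+\zeta+\epsilon^2/(2\sigma^2).
\]
Put $\gamma=\theta/8$, $h=\gamma/(8M^2)$ and
\[
\bar S=\frac1v\sum_{i>m-v}\frac{|Z_i-c_{j_i}|^2-qs^2}{\pi_{j_i}},
\]
where $c_{j_i}$ denotes a coordinate of $c$. Under either clean law, given the image and $\cF_{m-v}$, the summands are independent. They have the form in Lemma~\ref{lem:mgf}(b), with $u$ equal to the image minus $c$. Apply that lemma with $-h$ under $P^\nu$ and with $+h$ under $P^\mu$. Then \eqref{eq:DV}, for $\widehat Q$ and $Q$ respectively, gives
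\begin{align*}
hv\big[\widehat A-\E\bar S-\gamma(\widehat A+ds^2)\big]&\le\kappa+\zeta+\epsilon^2/(2\sigma^2),\\
hv\big[\E\bar S-A-\gamma(A+ds^2)\big]&\le\epsilon^2/(2\sigma^2).
\end{align*}
The value of $\E\bar S$ is the same in both lines, because $\widehat Q_{J,Z}=Q_{J,Z}$. Add the lines and divide by $hv(1-\gamma)$. With $H=\kappa+\zeta+\epsilon^2/\sigma^2$, and since $\gamma\le1/2$,
\[
\widehat A\le(1+4\gamma)A+4\gamma ds^2+\frac{16M^2H}{\gamma v}.
\]
The theorem follows from $\E\|\widehat X-X\|^2\le2A+2\widehat A$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:weighted} and Corollary~\ref{cor}}
\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
We use only the following properties of $M$:
\begin{equation}\label{eq:Mneeds}
(B_j^2+\tau^2)/\pi_j\le M^2,\qquad\sigma^2/\pi_j\le M^2 .
\end{equation}
Put $\gamma=\theta/(3+2\theta)\le1/5$ and $\lambda=\gamma v/(4M^2)$. Split $\delta=(\delta',\delta'')$ after the first $m-v$ samples. Let $\varphi=\cN(Y',\sigma^2I)$ and $\varphi_\delta=\cN(Y'+\delta',\sigma^2I)$. For an input $z$ of $f$, put $u=f(z)-x$ and
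\[
U(z)=\frac1v\sum_{i>m-v}\frac{|u_{j_i}|^2}{\pi_{j_i}},\qquad
C(z)=\frac{2\tau}v\sum_{i>m-v}\frac{\langle u_{j_i},\xi_i\rangle}{\pi_{j_i}}.
\]
On the data $Y+\delta$, the weight $w$ is proportional to $e^{-\lambda\ell}$, where
\[
\ell=U-C-\frac2v\sum_{i>m-v}\frac{\langle u_{j_i},\delta_i\rangle}{\pi_{j_i}} .
\]
Young's inequality and \eqref{eq:Mneeds} give $|\ell-(U-C)|\le\gamma U+\Lambda^2\|\delta''\|^2/\gamma$.

Let $d\rho\propto e^{-\lambda\ell}d\varphi_\delta$, so that $W(Y+\delta)=\E_\rho f$. By \eqref{eq:DV} and its equality case, $\rho$ minimizes $\lambda\E_\rho\ell+\KL(\rho\|\varphi_\delta)$. Comparing it with $\varphi$ yields
\begin{equation}\label{eq:w1}
\E_\rho[(1-\gamma)U-C]+\frac{\KL(\rho\|\varphi_\delta)}\lambda
\le\E_\varphi[(1+\gamma)U-C]+\frac{\|\delta'\|^2}{2\lambda\sigma^2}+\frac{2\Lambda^2\|\delta''\|^2}\gamma .
\end{equation}

Next put $\Psi=(1-2\gamma)\|u\|^2-(1-\gamma)U+C$ and $h=2\lambda/v=\gamma/(2M^2)$. Fix $z$ and the first $m-v$ samples. Consider one held-out sample at location $j$, and let $p=|u_j|^2/\pi_j\le4B_j^2/\pi_j$. Then
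\[
\E_\xi\exp\big(-h(1-\gamma)p+2h\tau\langle u_j,\xi\rangle/\pi_j\big)=e^{-a},\qquad
a=hp\,(1-\gamma-2h\tau^2/\pi_j)\in[0,hp].
\]
By \eqref{eq:Mneeds},
\[
e^{-a}\le1-a+a^2/2\le1-hp\big(1-\gamma-2h(\tau^2+B_j^2)/\pi_j\big)\le1-h(1-2\gamma)p .
\]
The mean of $p$ is $\|u\|^2$. Multiplying over the held-out samples shows that $e^{2\lambda\Psi(z)}$ has mean at most one. Neither $\varphi$ nor $f$ depends on these samples. Hence $\Gamma=\log\E_\varphi e^{2\lambda\Psi}$ satisfies $\E\Gamma\le0$ by Fubini and Jensen. Note that $\Gamma$ does not depend on $\delta$.

Applying \eqref{eq:DV} to $\log(d\varphi_\delta/d\varphi)$, with reference law $\varphi_\delta$, gives
\[
\KL(\rho\|\varphi)=\KL(\rho\|\varphi_\delta)+\E_\rho\log\frac{d\varphi_\delta}{d\varphi}\le2\KL(\rho\|\varphi_\delta)+\frac{\|\delta'\|^2}{\sigma^2}.
\]
Applying it to $2\lambda\Psi$, with reference law $\varphi$, then gives
\begin{equation}\label{eq:w2}
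\E_\rho\Psi\le\frac{\KL(\rho\|\varphi_\delta)}\lambda+\frac{\|\delta'\|^2}{2\lambda\sigma^2}+\frac\Gamma{2\lambda}.
\end{equation}
Add \eqref{eq:w1} and \eqref{eq:w2}, and use Jensen's inequality and $1/(\lambda\sigma^2)=4\Lambda^2/\gamma$. For every $\delta$,
\[
(1-2\gamma)\|W(Y+\delta)-x\|^2-\frac{4\Lambda^2}\gamma\|\delta\|^2\le\E_\varphi[(1+\gamma)U-C]+\frac\Gamma{2\lambda}.
\]
The right side is free of $\delta$ and has mean at most $(1+\gamma)\E\|f(Y'+\eta)-x\|^2$. Finally,
\[
\frac{1+\gamma}{1-2\gamma}=1+\theta,\qquad\frac4{\gamma(1-2\gamma)}=\frac{4(3+2\theta)^2}{3\theta}\le\frac{36}\theta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Condition \eqref{eq:Mneeds} holds with $s$ in place of $\tau$ and the same $M$. So Theorem~\ref{thm:weighted} applies to the first $m-v$ samples at noise level $s$. Take $f$ to be the posterior mean for $m-2v$ samples at noise level $\bar s$, and average over $x\sim\mu$. With $r^2=\cR_0^\star(m-2v,\bar s)$,
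\[
\cR^\star_\epsilon(m-v,s)\le\inf_{0<\theta\le1}\Big[(1+\theta)r^2+\frac{36\Lambda^2\epsilon^2}\theta\Big]\le(r+6\Lambda\epsilon)^2 .
\]
Here we take $\theta=\min\{1,6\Lambda\epsilon/r\}$, or let $\theta\to0$ if $\epsilon=0$. Theorem~\ref{thm:main} gives $\cR_\epsilon(G)\le(r+6\Lambda\epsilon)^2+8\Lambda^2\epsilon^2\le(r+7\Lambda\epsilon)^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
We have $M^2=d(B^2+2s^2)\le2dB^2$ and $\bar s^2\le3\sigma^2$. Thus $\Lambda^2\epsilon^2\le6\cdot10^4dB^2$, which is the first claim.

\emph{The images.} Put $a=50\bar s\sqrt{v/m}\le B/2$, so that $\epsilon=2a\sqrt m$. Draw $g_j,g_j'$ independently and uniformly from $\mathbb F_2^{m+1}$. For a message $u\in\mathbb F_2^{m+1}$, define $x(u)\in\cK$ by
\[
x(u)_j=\Big(\tfrac B2(-1)^{g_j\cdot u},\ a(-1)^{g'_j\cdot u}\Big).
\]
Fix a subspace $U_0$ of codimension $20v$.

\emph{Decoding.} Use the first $n=m-2v$ samples, at any noise level at most $\bar s$. For $w\ne0$, the squared distance between the noiseless samples of $x(u)$ and $x(u+w)$ is
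\[
D_w=\sum_{i\le n}\big(B^2\,\mathbf 1\{g_{j_i}\cdot w=1\}+4a^2\,\mathbf 1\{g'_{j_i}\cdot w=1\}\big),
\]
whatever $u$ is. Suppose that a perturbation of norm at most $r$ makes the data of $u$ at least as close to $u+w$ as to $u$. Then the inner product of the noise with the difference of the two sample vectors is at least $D_w/2-r\sqrt{D_w}\ge D_w/4-r^2$. For $0<t\le1/(4\bar s^2)$, Chernoff's bound shows that this has probability at most $\exp(tr^2-tD_w/8)$.

Let $10^{-4}\le t\bar s^2\le1/4$. The assumptions give $tB^2/8\ge\log m$ and $ta^2/2\le1$. Hence
\[
\tfrac14\le\vartheta:=\tfrac14\big(1+e^{-tB^2/8}\big)\big(1+e^{-ta^2/2}\big)\le\tfrac12\big(1+\tfrac1m\big)e^{-ta^2/8}.
\]
Let $N$ count the indices $i\le n$ whose location has occurred earlier. Each repeat has conditional probability at most $m/d$, so $\E4^N\le(1+3m/d)^m\le e^{3v}$. The bits $g_j\cdot w$ and $g'_j\cdot w$ are independent and uniform. Averaging over the code and the mask, and using $n\ge m/2$, gives
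\begin{equation}\label{eq:code}
\E e^{-tD_w/8}\le\E\vartheta^{\,n-N}\le\vartheta^ne^{3v}\le2^{-(m+1)}\exp\big(7v-ta^2m/16\big).
\end{equation}

We apply a union bound to two nearest-codeword decoders. The first searches all messages, with $r=0$ and $t=1/(4\bar s^2)$. The second searches $U_0$, for a message in $U_0$, with $r=\epsilon$ and $t=10^{-4}/\bar s^2$. Let $p_1$ and $p_0$ be the respective union bounds, averaged over the mask. By \eqref{eq:code}, their means over the code are at most $e^{-32v}$ and $2^{-20v}e^{8v}\le e^{-5v}$.

By Hoeffding's inequality, the probability that some $w\ne0$ has $g_j\cdot w=1$ for fewer than $d/4$ locations is at most $2^{m+1}e^{-d/8}<1/2$. By Markov's inequality we can therefore fix a code with
\[
p_1\le4e^{-32v},\qquad p_0\le4e^{-5v},\qquad\|x(u)-x(u')\|\ge\tfrac B2\sqrt d\quad(u\ne u').
\]

\emph{The priors.} Let $\mu_1$ be uniform on all codewords, let $\mu_0$ be uniform on those from $U_0$, and put $\mu_2=(1-e^{-5v})\mu_0+e^{-5v}\mu_1$. A wrong decoding costs at most $4dB^2$. Under either $\mu_1$ or $\mu_2$, the first decoder gives
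\begin{equation}\label{eq:clean}
\max\{\cR_0^\star(m-2v,\bar s),\ \cR^\star_0(m-v,s)\}\le16e^{-32v}dB^2 .
\end{equation}
Under $\mu_2$, the second decoder gives $\cR_\epsilon^\star(m-v,s)\le20e^{-5v}dB^2\le e^{-2v}dB^2$.

\emph{The attack.} For each mask, the $m$ equations $g_{j_i}\cdot w=0$ have a nonzero solution $w=w(J)\in\mathbb F_2^{m+1}$. The samples of $x(u)$ and $x(u+w)$ differ only in their second components, by a vector of norm at most $2a\sqrt m=\epsilon$. So the attacker can replace the data of $u$ by those of $u+w$.

Let $L$ be the ratio of the largest to the smallest prior probability of a message. Given the mask, the law of $u+w$ is at most $L$ times the prior. The mean squared distance from the attacked output to $x(u+w)$ is therefore at most $L\cR_0(F)$. By Minkowski's inequality,
\[
\sqrt{\cR_\epsilon(F)}\ge\tfrac B2\sqrt d-\sqrt{L\,\cR_0(F)} .
\]
Under $\mu_1$ we have $L=1$, and $\cR_0(F)\le\cR_\epsilon(F)$ gives (a). Under $\mu_2$ we have $L\le2^{20v}e^{5v}\le e^{19v}$. For $F$ as in (b), \eqref{eq:clean} gives $L\cR_0(F)\le16e^{-13v}dB^2\le dB^2/16$, and (b) follows.
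\end{proof}

\end{document}
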